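# Limits of Sieve Approximation for Gaussian Processes with Shape Restricted Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a mixed effects model with $m$ prespecified basis functions can approximate a Gaussian process while retaining the shape of its covariance function. Errors are root mean square errors of the process, in the worst case over centered processes with $r\ge 3$ bounded mean square derivatives. We show that: (i) a nonnegative covariance can be retained at the unrestricted rate $m^{-r}$; (ii) for a covariance that is monotone in each argument, the best rate lies between $m^{-2r/3-2/3}$ and $m^{-2r/3+2/9}$; (iii) for a covariance that is convex in each argument, it lies between $m^{-r/2-3/2}$ and $m^{-r/2+1}$; and (iv) in the convex case with $r\ge6$, the exact rate at which polynomials approximate the process together with two derivatives is $m^{-r/2+1}$. The upper bounds are attained by Bernstein polynomials with normal coefficients. The lower bounds in (i)–(iii) hold for every basis and every square integrable law of the coefficients.

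**Key Words:** Bernstein polynomial sieve, covariance function, Gaussian process, Jackson theorem, shape preserving width.

## 1 Introduction

Growth curves and other longitudinal responses are often modeled as noisy observations of a Gaussian process. To fit such a model, one replaces the process by a combination of $m$ basis functions with random coefficients. The coefficient covariance matrix has $m(m+1)/2$ free entries, so it matters how quickly the approximation improves with $m$. When qualitative features of the mean or covariance are known, it also matters whether retaining them slows this improvement.

L. Wang and Ghosh (Technical Report 2651) proposed the Bernstein basis for this purpose. They proved convergence in $L_2$ and $L_p$ under conditions on the Karhunen–Loève expansion. They named nonnegativity, monotonicity and convexity, of both the mean and the covariance, as restrictions that the sieve can accommodate. Their construction uses the Bernstein operator, whose error is of order $1/m$ even for $X(t)=t^2Z$ with $Z$ standard normal. This leaves open how much a better choice of coefficients, or of basis, could gain.

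For the mean function the answer is classical. A nonnegative, monotone or convex function with $r\ge3$ continuous derivatives can be approximated by polynomials of the same shape at the Jackson rate $m^{-r}$; see DeVore (1977) and the survey of Kopotun et al. (2011). Losses occur under restrictions on derivatives of higher order (Konovalov and Leviatan 2003). DeVore et al. (2026) studied constrained widths in general and found that smoothness constraints can typically be imposed without loss. A restriction on a covariance differs from all of these because it is quadratic in the object being approximated.

Work on constrained Gaussian processes has mainly restricted the sample paths (Maatouk and Bay 2017; Jensen 2026). Bernstein polynomials have also been used to approximate isotropic covariance functions while keeping them positive definite (Y. Wang and Ghosh 2026; Otten et al. 2026). We know of no earlier lower bounds, or Jackson theorems of arbitrary order, for approximating a process under a shape restriction on its covariance.

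In this paper we show that the three shapes behave differently. In the worst case over processes of smoothness $r\ge3$, nonnegativity, monotonicity and convexity of the covariance retain the fractions
$$1,\qquad \tfrac23,\qquad \tfrac12$$
of the Jackson exponent $r$. The first statement is exact, and the other two hold up to additive constants that do not depend on $r$. For monotone and convex covariances, no prespecified basis attains the Jackson rate at any $r\ge3$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2 Gaussian Process Approximation under Shape Restrictions

### 2.1 Shape Restricted Covariance Functions

Mean square error splits into a term for the mean function and a term for the centered process, so we take all processes to be centered. A process on $[0,1]$ with covariance $K$ has **shape $q$** if, for every $s$, the function $t\mapsto K(s,t)$ is

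- nonnegative, when $q=0$;
- nondecreasing, when $q=1$;
- convex, when $q=2$.

For smooth $K$ this means $\partial_t^qK(s,t)\ge0$. Nonincreasing covariances reduce to $q=1$ by reversing time.

With derivatives taken in mean square, put
$$\|X\|_2=\Big\{E\int_0^1X(t)^2dt\Big\}^{1/2},\qquad \|X\|_{(j)}=\max_{0\le i\le j}\sup_t\{E X^{(i)}(t)^2\}^{1/2}.$$
Thus $\|X\|_2\le\|X\|_{(0)}$. Let $\mathcal G_{q,r}$ be the class of Gaussian processes of shape $q$ that are $r$ times continuously differentiable in mean square and satisfy $\|X\|_{(r)}\le1$.

Throughout, $r\ge3$ and $m\ge3$ are integers. The letters $c,C$ denote positive constants that depend only on $r$, and $\asymp$ denotes equality up to such constants.

### 2.2 A Class of Approximating Models

Let $V\subset C[0,1]$ be a linear space spanned by $\phi_1,\dots,\phi_m$. A **$V$-process** is
$$Y(t)=\sum_{k=1}^m\xi_k\phi_k(t),$$
where the $\xi_k$ are centered and square integrable. They may have any joint distribution with the target $X$, and the probability space may be enlarged.

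The Bernstein sieve is the case $\phi_k(t)=b_{k,m}(t)=\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}$ with normal coefficients. There, nonnegative $q$th differences along the rows of the coefficient covariance matrix are sufficient for shape $q$, but not necessary. We impose the shape on the covariance function itself. Our lower bounds therefore apply however the restriction is enforced.

## 3 Convergence Properties

Define the following exponents.

| Shape | $a_q$ | $b_q$ |
|---|---|---|
| $q=0$ | $r$ | $r$ |
| $q=1$ | $2r^2/(3r+1)$ | $2(r+1)/3$ |
| $q=2$ | $r/2-1$ | $\min\{2(r+1)/3,\ r^2/(2r-4)\}$ |

Note that $a_1>2r/3-2/9$ and $b_2\le(r+3)/2$. Also $b_1,b_2<r$ for every $r\ge3$.

**Theorem 1.** *Let $q\in\{0,1,2\}$ and $X\in\mathcal G_{q,r}$. There is a process $X_m=\sum_{k=1}^m\xi_kb_{k,m}$ of shape $q$, jointly Gaussian with $X$, such that*
$$\|X-X_m\|_{(0)}\le Cm^{-a_q}.$$
*For $q=2$ the same bound holds for $\|X-X_m\|_{(2)}$.*

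No choice of basis improves these exponents by more than a bounded amount, even in the weaker integrated norm.

**Theorem 2.** *Let $q\in\{0,1,2\}$ and let $V\subset C[0,1]$ have dimension at most $m$. There is a process $X\in\mathcal G_{q,r}$, with covariance of rank at most six, such that every $V$-process $Y$ of shape $q$ satisfies*
$$\|X-Y\|_2\ge cm^{-b_q}.$$

The process in Theorem 2 depends on $V$. The Jackson rate also fails for a single process along a whole sieve.

**Corollary 1.** *Let $q\in\{1,2\}$, let $V_m\subset C[0,1]$ have dimension at most $m$, and let $\epsilon_m\to0$. There is one $X\in\mathcal G_{q,r}$ such that, for infinitely many $m$, every $V_m$-process $Y$ of shape $q$ satisfies $\|X-Y\|_2\ge\epsilon_m m^{-2(r+1)/3}$.*

In growth studies the velocity and acceleration are also of interest. When they are included in the error, we obtain the exact order for convex covariances.

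**Theorem 3.** *Let $r\ge6$. Then*
$$\sup_{X\in\mathcal G_{2,r}}\ \inf_Y\ \|X-Y\|_{(2)}\asymp m^{1-r/2},$$
*where $Y$ ranges over random polynomials of degree less than $m$ with shape 2. This holds whether or not $Y$ is required to be jointly Gaussian with $X$.*

**Remark:** (1) The rate in Theorem 3 is the square root of the Jackson rate $m^{2-r}$ for the same norm. (2) Since all couplings are allowed, Theorem 2 also bounds the quadratic Wasserstein distance between the laws of $X$ and $Y$ on $L_2[0,1]$.

The following informal account, which ignores fixed powers of $m$, explains the three fractions. An unrestricted approximation perturbs $\operatorname{Cov}\{X(s),X^{(q)}(t)\}$ by about $m^{-r}$ and may make it negative. An independent correction of size $\epsilon$ restores only $\epsilon^2$, so a cheaper repair must be correlated with $X$.

For $q=0$ such a repair always exists, because the values of $X$ generate a cone with no obtuse angles. For $q=2$, a random slope passing through zero can make correlated repairs ineffective, leaving $\epsilon^2\approx m^{-r}$. For $q=1$, a velocity component of size $\kappa$ that changes sign must be accompanied by a drift of size about $\kappa^2$. A repair then gains $\epsilon\kappa^2+\epsilon^2$ against a deficit $\kappa m^{-r}$. The worst case is $\kappa^2\approx\epsilon$, which gives $\epsilon\approx m^{-2r/3}$.

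## 4 Discussion

For smooth processes the rate $1/m$ of the Bernstein operator can be improved greatly without leaving the Gaussian Bernstein sieve. For nonnegative covariances the improvement reaches the Jackson rate. For monotone and convex covariances it stops at about two thirds and one half of the Jackson exponent, and splines, wavelets and other prespecified bases face the same limits.

The lower bounds concern approximation of the process in the worst case, and both qualifications matter. Let $q\in\{1,2\}$, let $p$ be the polynomial of Lemma 1 below, and let $Z$ be an independent standard normal variable.

First, $p+\epsilon(1+t^q)Z$ with $\epsilon^2=Cm^{q-r}$ has shape $q$, and its covariance is uniformly within $Cm^{q-r}$ of $K$. Approximating the covariance alone therefore does not incur the proportional loss.

Second, if the target is $X+\sigma Z$ with $\sigma>0$, then $p+(\sigma+Cm^{q-r}t^q/\sigma)Z$ has shape $q$. An independent random intercept of fixed size therefore also removes the proportional loss. Our examples have very small variance at some times.

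We have not determined the exact exponents in $\|\cdot\|_2$ for $q=1,2$. The gaps $b_q-a_q$ are at most $8/9$ and $5/2$, respectively. We also do not know whether the exponent $r/2+O(1)$ can be forced by a single process with convex covariance.

## References

DeVore, R. A. (1977). Monotone approximation by polynomials. *SIAM Journal on Mathematical Analysis*, 8(5):906–921.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

DeVore, R., Petrova, G., Siegel, J. W., and Wojtaszczyk, P. (2026). Constrained Kolmogorov widths. arXiv:2606.28587.

Jensen, A. K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.

Konovalov, V. N. and Leviatan, D. (2003). Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval. *Israel Journal of Mathematics*, 133:239–268.

Kopotun, K. A., Leviatan, D., Prymak, A., and Shevchuk, I. A. (2011). Uniform and pointwise shape preserving approximation by algebraic polynomials. *Surveys in Approximation Theory*, 6:24–74.

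Maatouk, H. and Bay, X. (2017). Gaussian process emulators for computer experiments with inequality constraints. *Mathematical Geosciences*, 49:557–582.

Moreau, J.-J. (1962). Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences*, 255:238–240.

Otten, M., Nguyen, N., and Watts, T. (2026). Preservation of positive-definiteness by Bernstein operators on the circle. arXiv:2608.04836.

Pinkus, A. (1985). *$n$-Widths in Approximation Theory*. Springer.

Shisha, O. (1965). Monotone approximation. *Pacific Journal of Mathematics*, 15:667–671.

Wang, L. and Ghosh, S. K. Nonparametric models for longitudinal data using Bernstein polynomial sieve. Technical Report 2651, Department of Statistics, North Carolina State University.

Wang, Y. and Ghosh, S. K. (2026). Nonparametric estimation of isotropic covariance function. arXiv:2604.22320.

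# Appendices

We view a process as a curve $x$ in the Hilbert space $H$ of centered square integrable random variables. The inner product is covariance and the norm is written $|\cdot|$. A smooth curve has shape $q$ exactly when $\langle x(s),x^{(q)}(t)\rangle\ge0$ for all $s,t$. Norms of a curve are taken over its domain.

## A Proof of Theorem 1

The first two lemmas are standard; see DeVore and Lorentz (1993) for the classical tools.

**Lemma 1.** *If $\|x\|_{(r)}\le1$, there is a polynomial $p$ of degree less than $m$, with coefficients in the closed span of $x$, such that $e=p-x$ satisfies $|e^{(j)}|\le Cm^{j-r}$ on $[0,1]$ for $j=0,1,2$.*

*Proof.* Extend $x$ to $[-2,2]$ by its Taylor polynomials at $0$ and $1$. The de la Vallée Poussin means are linear and commute with differentiation. Those of degree comparable to $m$ approximate a real periodic $C^k$ function within $Cm^{-k}$ times its $C^k$ norm, for $k\le r$. Taking inner products with unit vectors gives the same bound for $H$-valued functions.

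Apply such a mean, of degree less than $m$, to $\theta\mapsto x(2\cos\theta)$. The result is even, hence a polynomial in $t=2\cos\theta$. The bounds follow because $\arccos(t/2)$ is smooth on $[0,1]$. □

**Lemma 2.** *There is a polynomial $\rho_m\ge0$ of degree at most $m-2$ with $\rho_m(t)\ge1$ for $|t|\le1/m$ and $\rho_m(t)\le C/(1+m^2t^2)$ for $|t|\le1$.*

*Proof.* Let $k$ be the largest odd integer not exceeding $m/2$. Then $\sin(k\arcsin t)$ is an odd polynomial of degree $k$. Take
$$\rho_m(t)=\Big\{\frac{\pi\sin(k\arcsin t)}{2kt}\Big\}^2$$
and use $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$. □

The next lemma combines these polynomials with projection onto a cone (Moreau 1962).

**Lemma 3.** *Let $\mathcal C\subset H$ be a closed convex cone in which any two elements have nonnegative inner product. Let $e$ be a $C^1$ curve on $[0,1]$ with $|e|\le\eta$ and $|e'|\le m\eta$. There is a polynomial $\psi$ of degree at most $m-2$ such that, for all $t\in[0,1]$ and $\xi\in\mathcal C$,*
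$$\psi(t)\in\mathcal C,\qquad|\psi(t)|\le C\eta,\qquad\langle\xi,e(t)+\psi(t)\rangle\ge0.$$

*Proof.* Let $\Pi$ be the metric projection onto $\mathcal C$. It is continuous, satisfies $|\Pi z|\le|z|$, and satisfies $\langle\xi,z-\Pi z\rangle\le0$ for $\xi\in\mathcal C$. Put $[z]=\Pi z+\Pi(-z)\in\mathcal C$. Both summands have nonnegative inner product with $\xi$, so
$$\langle\xi,[z]\rangle\ge|\langle\xi,z\rangle|,\qquad \xi\in\mathcal C.$$
For $I_j=[(j-1)/m,j/m]$ define
$$d_j=[e(j/m)]+\int_{I_j}[e'(t)]\,dt.$$
Then $d_j\in\mathcal C$ and $|d_j|\le4\eta$. Moreover $\langle\xi,d_j\rangle\ge|\langle\xi,e(t)\rangle|$ for $t\in I_j$. By Lemma 2, $\psi(t)=\sum_{j=1}^m\rho_m(t-j/m)d_j$ has the required properties. □

*Proof of Theorem 1.* Take $p$ and $e$ from Lemma 1. Let $Z$ be standard normal and independent of $X$, and let $\mathcal C$ be the closed convex cone generated by the values of $x$. Each curve $y$ below is a polynomial of degree less than $m$ with coefficients in the closed span of $x$ and $Z$. Its Bernstein coefficients are therefore jointly Gaussian with $X$.

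*Case $q=0$.* Lemma 3 applies to $e$ with $\eta=Cm^{-r}$. Put $d=e+\psi$, $\epsilon=\|d\|_{(0)}\le Cm^{-r}$ and $y=x+d+\epsilon Z$. Then
$$\langle y(s),y(t)\rangle=K(s,t)+\langle x(s),d(t)\rangle+\langle d(s),x(t)\rangle+\{\langle d(s),d(t)\rangle+\epsilon^2\},$$
and all four terms are nonnegative.

*Case $q=1$.* Symmetry and monotonicity give $K(s,t)\ge K(0,0)\ge0$. Hence Lemma 3 applies to $e'$ with $\eta=Cm^{1-r}$. Let $\psi$ be the resulting polynomial, and put
$$\Psi(t)=\int_0^t\psi\in\mathcal C,\qquad\bar x=\int_0^1x,\qquad\epsilon=m^{-a_1},\qquad d=e+\Psi+\epsilon\bar x.$$
Since $a_1\le r-1$, we have $\|d\|_{(1)}\le C\epsilon$. Set $y(t)=x(t)+d(t)+\Lambda\epsilon(1+t)Z$, with a constant $\Lambda$ to be chosen.

Fix $t$, and write $\kappa=|x'(t)|$ and $\mu=\langle\bar x,x'(t)\rangle\ge0$. The inner products $\langle x(s),x'(t)\rangle$, $\langle x(s),d'(t)\rangle$ and $\langle\Psi(s),x'(t)\rangle$ are nonnegative. Therefore
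$$\langle y(s),y'(t)\rangle\ge-Cm^{-r}\kappa+\epsilon\mu+(\Lambda^2-C)\epsilon^2.\tag{1}$$

The function $f(s)=\langle x(s),x'(t)\rangle$ is nonnegative and has integral $\mu$. It satisfies $f'(t)=\kappa^2$ and $|f^{(r)}|\le\kappa$. Let $T$ be its Taylor polynomial of degree $r-1$ at $t$. Let $I\subset[0,1]$ be an interval containing $t$, of length $\lambda=\epsilon^{1/(2r)}$. Equivalence of norms on polynomials of degree $r-1$ gives
$$\kappa^2=T'(t)\le C\lambda^{-2}\int_I|T|\le C(\lambda^{-2}\mu+\kappa\lambda^{r-1}).$$
Thus $\kappa\le C\lambda^{-1}(\sqrt\mu+\sqrt\epsilon)$. The definition of $a_1$ gives $m^{-r}=\epsilon^{3/2}\lambda$. So the first term of (1) has absolute value at most
$$C(\epsilon\sqrt{\epsilon\mu}+\epsilon^2)\le\epsilon\mu+C'\epsilon^2.$$
For large $\Lambda$, the right side of (1) is nonnegative. Also $\|y-x\|_{(0)}\le C\epsilon$.

*Case $q=2$.* Here we add a small convex term, as Shisha (1965) did for real functions. Lemma 1 gives $\langle p(s),p''(t)\rangle\ge-Cm^{2-r}$. Hence $y(t)=p(t)+\Lambda m^{1-r/2}(1+t^2)Z$ has shape 2 for large $\Lambda$, and $\|y-x\|_{(2)}\le Cm^{1-r/2}$. □

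## B Proof of Theorem 2

We identify $\mathbb R^6$ with the span of six independent standard normal variables and write $w$ for the first. An increasing affine change of time preserves shapes and changes norms by constant factors. It therefore suffices to construct curves on any fixed interval with $\|x\|_{(r)}\le C$.

Write $\nabla_h\phi(t)=\{\phi(t+h/2)-\phi(t-h/2)\}/h$. For smooth $\phi$ and $q=1,2$, the value $\nabla_h^q\phi(t)$ is a symmetric average of $\phi^{(q)}$ over points within $h$ of $t$. Any curve $y$ of shape $q$, smooth or not, satisfies $\langle y(s),\nabla_h^qy(t)\rangle\ge0$.

### B.1 A nearly vanishing kernel

Put $c_N(t)=\cos2\pi Nt$. We use a classical averaging argument for widths (Pinkus 1985). If $J$ is an interval of length one and $V'\subset L_2(J)$ has dimension at most $m+1$, then
$$\operatorname{dist}(c_N,V')\ge\tfrac12\quad\text{for some integer }N\in[m,4m].\tag{2}$$
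Indeed, the $3m+1$ functions $\sqrt2c_N$ are orthonormal, and the squared norms of their projections on $V'$ sum to at most $m+1$.

This settles $q=0$. Take $V'=V+\mathbb R$ and $x=m^{-r}(1+c_N)w$, and note that $\langle w,y\rangle\in V$.

For the other cases, let $N\in[m,4m]$ and $L\in[1,m]$ be integers. Put
$$M=N/L,\qquad\delta=10^{-4},\qquad\gamma=\delta/(25L^2),$$
$$u(a)=\big(\cos2\pi a,\ \sin2\pi a,\ 1+\gamma\delta-\gamma a\,c_L(a)\big),\qquad v(t)=(-\cos2\pi Mt,\ -\sin2\pi Mt,\ 1).$$
For $j\le r$ we have $\|v\|_{(j)}\le CM^j$, and $\|u\|_{(j)}\le CL^{\max(j-2,0)}$ on $[-5,5]$. Define
$$F(a,t)=\gamma a\,c_N(t)+\langle u(a),v(t)\rangle=1-\cos2\pi(a-Mt)+\gamma\delta+\gamma a\{c_L(Mt)-c_L(a)\}.$$
Let $d=d(a,t)$ be the distance from $a-Mt$ to the integers. For $|a|\le4$,
$$8d^2-26\gamma Ld+\gamma\delta\le F\le20d^2+26\gamma Ld+\gamma\delta.$$
The left side is at least $\gamma\delta-(26\gamma L)^2/32\ge0$. When $d\le\delta/L$, the right side is at most $527\gamma\delta$. Thus, for $|a|\le4$,
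$$F(a,t)\ge0,\qquad\text{and}\qquad F(a,t)\le\gamma/8\ \text{ if }d(a,t)\le\delta/L.\tag{3}$$

**Lemma 4.** *Let $J$ be an interval of length one. Let $A,\alpha:[-2,2]\to H$ and $B,\beta:J\to H$ be continuous. Suppose that, for positive $\kappa,\eta,U_*,W_*$,*

*(i) $|A(a)-\kappa aw|\le U_*$ and $|B(t)|\le W_*$;*

*(ii) $\langle A(a),B(t)\rangle\le\eta/8$ whenever $d(a,t)\le\delta/(2L)$;*

*(iii) $\kappa\|\langle w,\beta\rangle\|_2\ge\eta/4$;*

*(iv) $\langle A(a)+\alpha(a),B(t)+\beta(t)\rangle\ge0$ for all $a,t$.*

*Then*
$$\eta\le C\big(U_*\|\beta\|_2+W_*\|\alpha\|_2+L^{1/2}\|\alpha\|_2\|\beta\|_2\big).$$

*Proof.* Each of the sets $E_\pm(t)=\{a\in\pm[1,2]:d(a,t)\le\delta/(2L)\}$ has measure $\delta/L$. For $a$ in either set, expanding (iv) gives
$$-\kappa a\langle w,\beta(t)\rangle\le\eta/8+U_*|\beta(t)|+|\alpha(a)|\{W_*+|\beta(t)|\}.$$
Average over the set on which the left side is nonnegative. By the Cauchy–Schwarz inequality,
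$$\kappa|\langle w,\beta(t)\rangle|\le\eta/8+U_*|\beta(t)|+\bar\alpha(t)\{W_*+|\beta(t)|\},\tag{4}$$
where $\bar\alpha(t)^2=(L/\delta)\int_{E_+(t)\cup E_-(t)}|\alpha|^2$.

Clearly $\bar\alpha\le(L/\delta)^{1/2}\|\alpha\|_2$. Since $M\ge1$, for each $a$ the set $\{t\in J:d(a,t)\le\delta/(2L)\}$ has measure at most $2\delta/L$. Fubini's theorem then gives $\|\bar\alpha\|_2\le\sqrt2\|\alpha\|_2$. Take $L_2(J)$ norms in (4) and use (iii). □

### B.2 The exponent $2(r+1)/3$ for $q=1,2$

*Construction.* We work on $[-11,6]$, with subintervals $S=[-10,-7]$, $J=[-9,-8]$ and $P=[-5,5]$. Choose $N$ by (2) for $V'=V|_J$, and set
$$L=\lceil m^{1/3}\rceil,\qquad\kappa=L^{2-r},\qquad U=\kappa^2,\qquad W=L^{-2r}.$$
Then $N\asymp L^3$, $M\asymp L^2$ and $UL^2\le1$. Fix smooth functions with values in $[0,1]$ as follows.

| Function | Equal to 1 on | Supported in |
|---|---|---|
| $\omega$ | $J$ | $S$ |
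| $\chi$ | $[-4,4]$ | $P$ |
| $\zeta_1$ | $S$ | $[-11,-6]$ |
| $\zeta_2$ | $[-5,-4]\cup[4,5]$ | $[-6,-3]\cup[3,6]$ |
| $\zeta_3$ | $P$ | $[-6,6]$ |

Let $\tilde u$ be the $q$-fold integral of $u$ from $0$, and let $\mathcal I$ denote integration from $-\infty$. Define $z=(z_1,z_*)\in\mathbb R\times\mathbb R^3$ and two real functions by
$$z(t)=W\omega(t)\big(\gamma\kappa c_N(t),\ v(t)\big)+\chi(t)\Big(\frac{\kappa t^{q+1}}{(q+1)!},\ U\tilde u(t)\Big),$$
$$f=\mathcal I^q(WL^2\zeta_1+\zeta_2),\qquad g=\mathcal I^q(\zeta_2+U\zeta_3).$$
Put $x=(z,\Lambda f,\Lambda g)$, with a large constant $\Lambda$. The quantities $WM^r$, $\gamma\kappa WN^r$ and $UL^{r-2}$ are bounded, so $\|x\|_{(r)}\le C$.

*Shape.* The functions $f,g,f^{(q)},g^{(q)}$ are nonnegative everywhere. In addition:

- on $S$, $f\asymp WL^2$, $f^{(q)}=WL^2$ and $g=0$;
- on $P$, $f,g\ge c$ and $g^{(q)}\ge U$;
- on $P\setminus[-4,4]$, $f^{(q)}=1$.

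Let $D(s,t)=\langle z(s),z^{(q)}(t)\rangle$. It vanishes outside $(S\cup P)^2$. For $s\in S$ and $|t|\le4$,
$$D(s,t)=UW\omega(s)F(t,s)\ge0.$$
For the remaining regions we use the following bounds. On $S$, the pair $(|z_1|,|z_*|)$ is at most $CW(\kappa,1)$ componentwise, and the pair of $q$th derivatives is at most $CWL^4(\kappa,1)$. On $P$, both pairs are at most $C(\kappa,U)$. This gives:

| Region of $(s,t)$ | Bound on $\lvert D\rvert$ | Positive term |
|---|---|---|
| $S\times S$ | $CW^2L^4$ | $f(s)f^{(q)}(t)\ge cW^2L^4$ |
| $S\times(P\setminus[-4,4])$ | $CUW$ | $f(s)f^{(q)}(t)\ge cWL^2$ |
| $P\times S$ | $CUWL^4$ | $f(s)f^{(q)}(t)\ge cWL^2$ |
| $P\times P$ | $CU$ | $g(s)g^{(q)}(t)\ge cU$ |

Since $UL^2\le1$, a large constant $\Lambda$ gives $x$ shape $q$ on the whole real line.

*Lower bound.* Let $y$ be a $V$-process of shape $q$, and put $\epsilon=\|y-x\|_2$. Apply Lemma 4 with $h=\delta/(2L)$, $\eta=\gamma UW$ and
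$$A=\nabla_h^qx,\quad\alpha=\nabla_h^q(y-x),\quad B=x|_J,\quad\beta=(y-x)|_J.$$
For $|a|\le3$ we have $x^{(q)}(a)=(\kappa a,Uu(a),0,\Lambda U)$. Hence (i) holds with $U_*=CU$ and $W_*=CWL^2$.

For such $a$ and $t\in J$, we have $\langle x^{(q)}(a),x(t)\rangle=UWF(a,t)$, so (3) gives (ii). On $J$ we have $\langle w,x\rangle=\gamma\kappa Wc_N$, so (2) gives (iii). The shape of $y$ gives (iv).

Since $\|\alpha\|_2\le CL^2\epsilon$ and $\|\beta\|_2\le\epsilon$, the lemma yields
$$L^{2-4r}\le C(L^{4-2r}\epsilon+L^{5/2}\epsilon^2).$$
Thus $\epsilon\ge cL^{-2r-2}\ge cm^{-2(r+1)/3}$. This proves the theorem for $q=1$, and for $q=2$ when $r=3$.

### B.3 The exponent $r^2/(2r-4)$ for $q=2$ and $r\ge4$

The next lemma completes a prescribed block of $\partial_t^2K$ to a convex covariance. It is used again in Appendix D.

**Lemma 5.** *Let $0<U\le1$. Let $\mathbf u:[-2,4]\to\mathbb R^3$, $\mathbf v:[5,10]\to\mathbb R^3$ and $\varphi:[5,10]\to\mathbb R$ be smooth, and write $\mathbf v_3$ for the last coordinate of $\mathbf v$. Suppose that*
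$$\|\mathbf u\|_{(r)}+\|\mathbf v\|_{(r-2)}+\|\varphi\|_{(r-2)}\le C,\qquad\|\mathbf u\|_{(2)}+\|\varphi\|_{(0)}\le CU,\qquad|\mathbf v|+|\varphi|\le C\mathbf v_3.$$
*Suppose also that $G(s,t)=s\varphi(t)+\langle\mathbf u(s),\mathbf v(t)\rangle$ is nonnegative on $[-2,3]\times[6,10]$. Then there is a curve $x:[-2,10]\to\mathbb R^6$ of shape 2, with $\|x\|_{(r)}\le C$, such that for $|s|\le2$ and $7\le t\le10$,*
$$|x(s)-sw|\le CU,\quad|x''(t)|\le C\mathbf v_3(t),\quad\langle w,x''(t)\rangle=\varphi(t),\quad\langle x(s),x''(t)\rangle=G(s,t).\tag{5}$$

*Proof.* Let $\sigma_k$ be a fixed smooth nondecreasing function equal to $0$ for $t\le k$ and to $1$ for $t\ge k+1$. Let $\mathcal I$ now denote integration from $-2$. Put $x=(z_1,z_*,\Lambda f,\Lambda g)$, where
$$z_1=t+\mathcal I^2(\sigma_5\varphi),\qquad z_*=(1-\sigma_3)\mathbf u+\mathcal I^2(\sigma_5\mathbf v),$$
$$f=\mathcal I^2\{\sigma_2(1-\sigma_4)+\sigma_5\mathbf v_3\},\qquad g=U+\mathcal I^2\{(U+\sigma_2)(1-\sigma_6)\}.$$
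The norm bound is immediate. On $[-2,2]$ we have $f=0$ and $g\le9U$, and on $[7,10]$ we have $g''=0$. These facts give (5).

The functions $f,g,f'',g''$ are nonnegative, and $f,g\ge c$ on $[3,10]$. For all $s$, we have $|z_1(s)|\le C$ and $U+|z_*(s)|\le Cg(s)$. Write $D(s,t)=z_1(s)z_1''(t)+\langle z_*(s),z_*''(t)\rangle$. There are three cases.

- Let $t\le6$. Since $g''\ge U$ on $[-2,3]$ and $g''\ge1$ on $[3,6]$, we have $|z_1''(t)|\le CUg''(t)$ and $|z_*''(t)|\le Cg''(t)$. Hence $|D|\le Cg(s)g''(t)$.
- Let $t\ge6$ and $s\ge3$. Then $|D|\le C\mathbf v_3(t)\le Cf(s)f''(t)$.
- Let $t\ge6$ and $s\le3$. Then $D=G\ge0$.

A large constant $\Lambda$ therefore gives shape 2. □

Take $J=[8,9]$ and $h=\delta/(8m)$. Choose $N$ by (2) for $V'=(\nabla_h^2V)|_J$, and set
$$L=\lceil m^{r/(2r-4)}\rceil\le m,\qquad U=L^{2-r},\qquad W=M^{2-r},\qquad\eta=\gamma UW.$$
Lemma 5 applies to $\mathbf u=Uu$, $\mathbf v=Wv$ and $\varphi=\eta c_N$, with $G=UWF$. Let $x$ be the resulting curve.

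For a $V$-process $y$ of shape 2, put $\epsilon=\|y-x\|_2$. Apply Lemma 4 with $\kappa=1$ and
$$A=x,\quad\alpha=y-x,\quad B=\nabla_h^2x,\quad\beta=\nabla_h^2(y-x).$$
By (5), condition (i) holds with $U_*=CU$ and $W_*=CW$. Since $Mh\le\delta/(2L)$, (3) gives (ii). On $J$,
$$\langle w,B\rangle=\eta\Big\{\frac{\sin\pi Nh}{\pi Nh}\Big\}^2c_N,$$
and the squared factor exceeds $1/2$. So (2) gives (iii). The shape of $y$ gives (iv). Consequently
$$UWL^{-2}\le C(Um^2\epsilon+W\epsilon+L^{1/2}m^2\epsilon^2).$$
With $\epsilon_1=WL^{-2}m^{-2}$ and $\epsilon_2=UL^{-2}$, this implies
$$\epsilon\ge c\min\{\epsilon_1,\ \epsilon_2,\ (\epsilon_1\epsilon_2L^{3/2})^{1/2}\}.$$
Both $\epsilon_1\asymp L^{r-4}m^{-r}$ and $\epsilon_2=L^{-r}$ are of order $m^{-r^2/(2r-4)}$. Taking the better of this example and that of B.2 proves Theorem 2. □

## C Proof of Corollary 1

*Proof.* We use a gliding hump argument. The curve of B.2 has shape $q$ on the whole line and vanishes to the left of $-11$. Its first $r$ derivatives are bounded on bounded intervals, uniformly in $m$.

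Map $[-11,6]$ onto $T_k=[2^{-k},2^{1-k}]$ and normalize. For each $k\ge1$ and each $m$, this gives $x_{k,m}\in\mathcal G_{q,r}$ that vanishes to the left of $T_k$. Its $L_2(T_k)$ distance from every $V_m$-process of shape $q$ is at least $\lambda_km^{-b_1}$, where $\lambda_k>0$ does not depend on $m$.

Start with $\nu_1=1/2$. Given $\nu_k$, choose $m_k$ larger than its predecessors with $\epsilon_{m_k}\le\nu_k\lambda_k/2$. Then set
$$\nu_{k+1}=\min\{\nu_k/2,\ \nu_k\lambda_km_k^{-b_1}/4\}.$$
Let $x=\sum_k\nu_kx_{k,m_k}$, with independent summands. Covariances add and $\sum\nu_k\le1$, so $x\in\mathcal G_{q,r}$.

On $T_k$ the earlier summands vanish, and the later ones have total norm at most $2\nu_{k+1}$. At $m=m_k$ the error is therefore at least $\nu_k\lambda_km_k^{-b_1}/2\ge\epsilon_{m_k}m_k^{-b_1}$. □

## D Proof of Theorem 3

*Proof.* The upper bound is in Theorem 1. For the lower bound, let $\Theta\ge3$ be a constant to be chosen last. Until then, all constants are independent of $\Theta$. Put
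$$n=\Theta m,\qquad\epsilon=n^{1-r/2},\qquad\tau=n(t-8),\qquad\theta=s^2-1.$$
Since $r\ge6$, we have $\epsilon n^2\le1$. Take $U=\epsilon$ and
$$\mathbf u=\epsilon\big(90\theta^2-90+\tfrac14-s\cos\pi\theta,\ -180\theta,\ 90\big),\qquad\mathbf v=\epsilon(1,\tau,1+\tau^2),\qquad\varphi=\epsilon^2\cos\pi\tau.$$
These satisfy the norm conditions of Lemma 5, and
$$\epsilon^{-2}G=90(\tau-\theta)^2+\tfrac14+s(\cos\pi\tau-\cos\pi\theta).$$
For $|s|\le3$ this is at least $1/4-9\pi^2/360>0$. Let $x$ be the curve given by the lemma.

Suppose that $y$ is a polynomial of degree less than $m$, of shape 2, with $\|y-x\|_{(2)}\le c_*\epsilon$ and $c_*\le1$. Define the real polynomial $Q(\tau)=\epsilon^{-2}\langle w,y''(t)\rangle$. Expand $\langle y(s),y''(t)\rangle\ge0$ and use (5). For $|s|\le2$ and $|\tau|\le n$,
$$0\le\epsilon^{-2}G(s,t)+s\{Q(\tau)-\cos\pi\tau\}+Cc_*(1+\tau^2).\tag{6}$$
Fix $c_*$ so that $Cc_*\le1/40$ in (6).

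For $j=0,1,2,3$, take $\tau=j$ and $s=\pm\sqrt{1+j}$. Then (6) gives $|Q(j)-(-1)^j|\le1/2$. The third difference of $Q$ at these four points has absolute value at least 4, so
$$\max_{0\le\tau\le3}|Q'''(\tau)|\ge4.\tag{7}$$

Taking $s=\pm1$ in (6) gives $|Q(\tau)|\le C(1+\tau^2)$ for $|\tau|\le n$. Hence $R(\xi)=\Theta^{-2}Q(n\xi)$ satisfies $|R(\xi)|\le C(1+m^2\xi^2)$ on $[-1,1]$.

By Lemma 2, the polynomials $R\rho_m$ and $\rho_m$ have degree less than $2m$ and are bounded by $C$ on $[-1,1]$. Bernstein's inequality bounds their $j$th derivatives by $Cm^j$ on $[-1/2,1/2]$, for $j\le3$. Since $\rho_m\ge1$ on $[-1/m,1/m]$, the quotient rule gives $|R'''|\le Cm^3$ there.

Finally, $R'''(\xi)=\Theta m^3Q'''(n\xi)$, so $|Q'''|\le C/\Theta$ on $[-\Theta,\Theta]$. For a large constant $\Theta$ this contradicts (7). Thus every admissible $y$ satisfies $\|y-x\|_{(2)}>c_*(\Theta m)^{1-r/2}$. Rescaling to $[0,1]$ and normalizing completes the proof. □
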